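# The Capacity of Finite-State Interference Constraints for Rank Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inter-cell interference in flash memories leads to constraints on the differences between nearby entries of a permutation. So far their capacities have been found one constraint at a time. We treat all one-dimensional finite-state constraints whose conditions are local inequalities $\sigma(i)-\sigma(j)\le k$ with a common threshold $k$, where $k$ is at least a constant determined by the constraint. Every such constraint has a computable rational exponent $\lambda\in[0,1]$, and its capacity for $k=\Theta(n^{\epsilon})$ is $\lambda+(1-\lambda)\epsilon$. The same number determines the entire tradeoff between rate and Kendall's $\tau$ error correction. We attain this tradeoff by explicit codes with polynomial-time encoding and decoding. We also show that the capacity becomes uncomputable if reversed inequalities are allowed (for $0<\epsilon<1$), or if the cells form a square array (for $1/2<\epsilon<1$).

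## I. Introduction

In the rank modulation scheme [11], a block of $n$ flash memory cells stores the permutation $\sigma\in S_n$ in which $\sigma(i)$ is the rank of the charge of cell $i$. A highly charged cell can raise the level of a weakly charged neighbor. To limit this inter-cell interference, one writes only permutations in which certain differences between nearby ranks are at most $k$. The capacity of such a constraint is the limiting ratio between the logarithm of the number of allowed permutations and $\log n!$.

Sala and Dolecek [16] introduced this problem. For $k=\lceil n^\epsilon\rceil$, they showed that the single-neighbor constraint has capacity $\epsilon$. Buzaglo and Yaakobi [4], [5] obtained $(1+\epsilon)/2$ for the two-neighbor constraint and $1$ for its asymmetric version. They also found both capacities under a minimum distance requirement. Gabrys and Milenkovic [8] studied balancing constraints, which concern sums of ranks. For unconstrained permutations, the tradeoff between rate and Kendall's $\tau$ distance is due to Barg and Mazumdar [2], and codes attaining it were given in [14].

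Each of these constraints needed its own construction and its own counting argument. Over a fixed alphabet, by contrast, Shannon's theorem [17] gives the capacity of every finite-state constraint. To our knowledge, no counterpart for interference constraints on permutations was known.

In this paper we give one. We consider any finite-state rule that imposes inequalities $\sigma(i)-\sigma(j)\le k$ on nearby cells of a one-dimensional block. This includes every sliding-window condition formed from such inequalities with "and" and "or". Let $k=\lceil n^{\epsilon_1}\rceil$, raised if necessary to a constant $k_0$ that depends on the constraint, and let the minimum distance be $\lceil n^{\epsilon_2}\rceil$. We prove that the capacity is

$$
C(\epsilon_1,\epsilon_2)=\begin{cases}
\lambda+(1-\lambda)\epsilon_1, & 0\le\epsilon_2\le1,\\
\lambda+(1-\lambda)\epsilon_1+1-\epsilon_2, & 1<\epsilon_2\le1+\epsilon_1,\\
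\lambda(2-\epsilon_2), & 1+\epsilon_1<\epsilon_2\le2,
\end{cases}\tag{1}
$$

where $\lambda$ is a rational number computable from the constraint. The three neighbor constraints above have $k_0=1$ and $\lambda=0,\frac12,1$, respectively. Every rational in $[0,1]$ is the exponent of some constraint. The capacity is achieved with polynomial-time encoding and decoding, and $\lambda$ also governs the same constraint on ordinary multilevel cells.

The main difficulty is the upper bound. One-sided inequalities can restrict cells that are arbitrarily far apart, so the window-by-window count of [4] is not tight in general. We use Simon's factorization forest theorem [18] to handle all length scales together. Semigroup methods have been applied to related asymptotic questions on timed languages [1] and size-change systems [6].

Section II defines the constraints and the exponent, and Section III shows how to compute it. Section IV constructs the codes. Section V proves the matching upper bound. Section VI shows that no algorithm computes the capacity once reversed inequalities or square arrays are admitted.

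## II. Definitions and Notations

We write $[a,b]=\{a,a+1,\ldots,b\}$ and $[n]=[1,n]$. Logarithms are binary. In a directed graph, $i$ *reaches* $j$ if there is a directed path, possibly empty, from $i$ to $j$. A *component* is a strongly connected component.

**Definition 1.** Let $w\ge1$. A **rule** is a set of pairs $(a,b)$ of distinct elements of $[0,w]$. An **interference constraint** $H$ is a finite directed multigraph that contains a cycle and has a rule on each edge. Its vertices are called states. Let $k_0$ be the largest value of $|a-b|$ in its rules, or $1$ if all rules are empty.

A walk $u=e_1\cdots e_L$ in $H$, of length $|u|=L\geq 1$, defines a directed graph $G(u)$ on the *cells* $[L+w]$. It has an arc $i+a\to i+b$ for each pair $(a,b)$ in the rule of $e_i$. An integer vector $x$ of *levels* is **$k$-feasible** for $u$ if $x_i-x_j\le k$ for every arc $i\to j$. We denote by $A_{n,k}$ the set of permutations in $S_n$ that are $k$-feasible for some walk of length $n-w$.

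For example, a sliding-window condition in disjunctive normal form is presented by one state with a loop for each term. The single-neighbor constraint has the one rule $\{(0,1),(1,0)\}$. The two-neighbor constraint has the rules $\{(0,1),(1,0)\}$ and $\{(1,2),(2,1)\}$. Its asymmetric version has the rules $\{(0,1)\}$ and $\{(2,1)\}$.

As in [4], errors are measured by the *inversion distance* $d_I(\sigma,\pi)$, the number of pairs of cells that $\sigma$ and $\pi$ order differently. This is the Kendall's $\tau$ distance between the inverses. Diaconis and Graham [7] proved that

$$d_I(\sigma,\pi)\le\sum_{i}|\sigma(i)-\pi(i)|.\tag{2}$$

**Definition 2.** Let $E(n,k,d)$ be the largest size of a code in $A_{n,k}$ with minimum inversion distance at least $d$. For $0\le\epsilon_1\le1$ and $0\le\epsilon_2\le2$, the **capacity** is
$$C(\epsilon_1,\epsilon_2)=\limsup_{n\to\infty}\frac{\log E(n,k,d)}{\log n!},\qquad k=\max\{k_0,\lceil n^{\epsilon_1}\rceil\},\quad d=\lceil n^{\epsilon_2}\rceil.$$

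In particular, $E(n,k,1)=|A_{n,k}|$. Constants in $O(\cdot)$ depend only on the constraint.

**Definition 3.** For a closed walk $u$ of length $p$, let $G^\infty(u)$ be the graph on $\mathbb Z$ formed by all translates of $G(u)$ by multiples of $p$. A cell $i$ is **bound** if it reaches $i+mp$ for some $m\ne0$, and **free** otherwise. Let $f(u)$ be the number of components that consist of free cells and have their least cell in $[p]$. The **exponent** of $H$ is
$$\lambda=\sup_{u\text{ closed}}\frac{f(u)}{|u|}.$$

A *class* is the preimage in $\mathbb Z$ of a component of the quotient graph $G^\infty(u)\bmod p$. We order the classes so that no arc goes to an earlier class.

**Lemma 1.** *The cells of a class are either all bound or all free. A free class is the disjoint union of the translates, by multiples of $p$, of one component with at most $p$ cells. No arc joins two of these translates. Hence $f(u)$ is the number of free classes.*

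*Proof.* Let $i$ be free, let $K$ be its component, and let $j$ be in its class. Then $i$ reaches some $j+ap$, and $j$ reaches some $i+bp$. Thus $i$ reaches $i+(a+b)p$, so $a+b=0$ and $j+ap\in K$. If $i\to j$ is an arc, we may take $a=0$, so $j\in K$. If a cell of $K$ reached a proper translate of itself, then so would $i$. Hence $K$ consists of free cells, no two of which are congruent modulo $p$. ∎

A class is bound exactly when its quotient component has a closed walk whose arcs have nonzero total displacement. The classes and $f(u)$ can therefore be found in polynomial time. Note also that $f(u^m)=mf(u)$.

**Example 1.**

1. For the single rule $\{(0,1)\}$, every component is one cell, but every cell is bound. So $\lambda=0$.
2. For the two-neighbor constraint, every component has at least two cells, and alternating the two loops gives pairs. So $\lambda=1/2$.
3. For the asymmetric constraint, taking the first loop $p-1$ times and the second once gives $f(u)=p-1$. So $\lambda=1$.
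4. Suppose that at most $a$ of any $b$ consecutive differences $|\sigma(i+1)-\sigma(i)|$ may exceed $k$, where $0\le a\le b$. The free components are the intervals between consecutive unrestricted differences, so $\lambda=a/b$.

## III. The Exponent of a Constraint

In this section we describe how a walk interacts with its surroundings, and we use this description to compute $\lambda$.

Let $|u|=L$ and $r\in[w]$. The $r$-th *left port* of $G(u)$ is the cell $r$, and the $r$-th *right port* is the cell $L+r$. If $L<w$, a cell may carry two port names. The **type** $\varphi(u)$ consists of the first and last states of $u$, together with the reachability relation of $G(u)$ on the $2w$ named ports.

The graph $G(uv)$ is obtained by gluing the right ports of $G(u)$ to the left ports of $G(v)$. A path can enter or leave a factor only through its ports. This gives the following *replacement principle*: replacing a factor of a walk by another of the same type does not change reachability among its named ports and the cells of the other factors.

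In particular, $\varphi(uv)$ is determined by $\varphi(u)$ and $\varphi(v)$. With a zero added for words that are not walks, the types form a finite semigroup $\mathcal T$, which is computable from $H$. A walk of idempotent type is closed.

**Lemma 2.** *Let $u,u',u''$ be walks of the same idempotent type $\tau$, and let $L=|u|$.*

*(a) For two cells of $G(u)$, reachability in $G^\infty(u)$ is the same as reachability between their copies in the middle factor of $G(u'uu'')$.*

*(b) A left port $r$ is bound in $G^\infty(u)$ if and only if $r$ reaches $r+L$ or $r+L$ reaches $r$. Each of these two alternatives depends only on $\tau$ and $r$.*

*Proof.* A finite path lies in $G(u^auu^a)$ for some $a\geq1$, and $u^a$ has type $\tau$. So (a) follows from the replacement principle. For $m\ge1$, a path between $r$ and $r+mL$ joins the two $r$-th ports of the middle factor of some $G(u^au^mu^a)$. All three factors have type $\tau$. The existence of such a path in a given direction therefore depends only on $\tau$ and $r$, and not on $m$ or $u$. ∎

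**Theorem 1.** *The exponent $\lambda$ is rational, and an algorithm computes it from $H$. Moreover, there is a constant $c$ such that for every integer $T\ge1$ one can find, in time polynomial in $T$, a closed walk $u$ with*
$$T\le|u|\le T+c,\qquad f(u)\ge\lambda|u|-c.$$

*Proof.* Write a closed walk as $u=\alpha e\beta$, where $e$ is an edge and $\alpha,\beta$ may be empty. Let $v$ be the last of the $w+1$ cells of this copy of $G(e)$. Put $\chi=1$ if, in $G^\infty(u)$, the cell $v$ is free and is the least cell of its component. Otherwise put $\chi=0$. The sum of $\chi$ over all positions of $u$ is $f(u)$.

Arcs have length at most $w$. So $v$ is least in its component exactly when none of the other $w$ cells of $G(e)$ lies in that component. Also, $v$ is bound exactly when it reaches the corresponding cell in the copy of $G(e)$ in another period. By the replacement principle, $\chi$ is a function of $(\varphi(\alpha),e,\varphi(\beta))$, where the empty word has a new identity $1$ as its type. This function can be computed from representatives of the types.

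Form a finite graph whose vertices are pairs of elements of $\mathcal T\cup\{1\}$. Whenever $a\varphi(e)b$ is the type of a closed walk, include an edge
$$(a,\varphi(e)b)\longrightarrow(a\varphi(e),b)$$
with label $e$ and weight $\chi(a,e,b)$. Call a nonempty path *complete* if it goes from a vertex with first coordinate $1$ to a vertex with second coordinate $1$. Along a complete path, the two coordinates are the types of the prefix and the suffix of its label. Thus complete paths correspond to closed walks $u$ and have weight $f(u)$. Delete all edges that lie on no complete path.

Let $\mu$ be the largest mean weight of a simple complete path or a simple cycle. It is rational and computable. Every complete path decomposes into a simple complete path and simple cycles, so $\lambda\le\mu$.

If a complete path attains $\mu$, take the powers of the corresponding walk. If a cycle attains $\mu$, insert it repeatedly into a complete path that meets it. In both cases we obtain closed walks with $f(u)\ge\mu|u|-O(1)$ whose lengths form an arithmetic progression. Hence $\lambda=\mu$, and the last assertion follows. ∎

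## IV. Error-Correcting Constrained Codes

Throughout this section and the next, $n$ is sufficiently large, $k_0\le k\le n$, and $1\le d\le n^2$. We set
$$s=\Big\lceil\frac dn\Big\rceil,\qquad \kappa=\Big\lceil\frac ks\Big\rceil,\qquad \Phi(n,k,d)=n\Big(\lambda\log\frac ns+(1-\lambda)\log\kappa\Big),$$
and $T=\lceil\log n\rceil$.

The construction has two layers. The first orders the free components. The second rearranges cells of nearly equal rank, as in [4, Construction 1]. Both layers use the following auxiliary code.

An *arrangement* of $g$ disjoint sets is a linear order on each set. The distance between two arrangements is the total number of pairs that they order differently.

**Lemma 3.** *Let $g\ge0$ and $m,t\ge1$ be integers with $gm\le n$. There is a code of arrangements of $g$ sets of size $m$ that stores at least $gm\log(m/t)-O(n\log\log n)$ bits and corrects every error of distance at most $tn$. Encoding and decoding take time polynomial in $n$.*

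*Proof.* Put $h=tT$. If $m<2hT$, then $\log(m/t)<\log(2T^2)$, and a single codeword suffices. Otherwise, let $q\ge2$ be the largest power of two with $q\le m/(hT)$.

In each set, designate $(q-1)h\le m/T$ elements as *pilots*, and keep them in a fixed order. Each other element stores a digit $a\in[0,q-1]$ by being placed after exactly $ah$ pilots. Ties are broken in a fixed way. Altogether there are $N\ge gm(1-1/T)$ digits.

To read a digit, count the pilots that precede its element, divide by $h$, and round. A wrong digit requires at least $h/2$ reversed pairs between that element and pilots. So at most $2tn/h=2n/T$ digits are wrong.

Group the digits into blocks of $\ell=\lceil T/\log q\rceil$, and set any remaining digits to zero. Regard each block as an element of the field of size $q^\ell$, where $n\le q^\ell\le2n^2$. Require the blocks to form a Reed–Solomon codeword with $2\lceil2n/T\rceil$ check symbols, or the zero word if there are too few blocks. This corrects all the wrong digits in polynomial time and costs $O(n)$ bits. The code therefore stores at least $N\log q-O(n)$ bits. The claim follows from $m/(2tT^2)<q\le n$. ∎

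**Construction 1.** Let $u$ be the walk that Theorem 1 gives for $T$. Put
$$p=|u|,\qquad f=f(u),\qquad m=\Big\lfloor\frac np\Big\rfloor-w,\qquad b=\Big\lfloor\frac{k-k_0}{2T}\Big\rfloor+1.$$
Each free class has a component whose least cell is in $[p]$. Its largest cell is at most $p+w(p-1)$, so its translates by $0,p,\ldots,(m-1)p$ lie in $[n]$. Call these translates the *items* of the class. A message is encoded in three steps.

1. Encode its first part as an arrangement of the items in the $f$ free classes, using Lemma 3 with $t=s+b$.
2. List the cells of $[n]$ class by class. Within a class, first list the items in the arranged order, each with its cells in increasing order. Then list all other cells of the class in increasing order. Let $\sigma_0(i)$ be the position of cell $i$ in the list.
3. Cut the list into $\lfloor n/b\rfloor$ groups of $b$ consecutive cells and a remainder. Encode the second part of the message as an arrangement of these groups, using Lemma 3 with $t=s$. The codeword $\sigma$ records the positions in the rearranged list.

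**Lemma 4.** *Every codeword of Construction 1 belongs to $A_{n,k}$. The message can be recovered in polynomial time from any $\pi$ with $d_I(\sigma,\pi)\le d$.*

*Proof.* Consider the first $n-w$ edges of the walk $uuu\cdots$, and an arc $i\to j$ of their graph. If its ends lie in different classes, then $\sigma_0(i)<\sigma_0(j)$.

Otherwise, by Lemma 1, its ends lie in the same item or are both among the other cells of their class. Each of these sets is listed consecutively and in increasing order. So $|\sigma_0(i)-\sigma_0(j)|\le|i-j|\le k_0$.

Step 3 moves each cell by at most $b-1$ positions. In both cases, then, $\sigma(i)-\sigma(j)\le k_0+2(b-1)\le k$.

For decoding, note that $d_I(\sigma_0,\sigma)\le bn$, so $d_I(\sigma_0,\pi)\le(s+b)n$. Order the items of each free class by the values of $\pi$ at their least cells. This arrangement is within distance $(s+b)n$ of the one chosen in Step 1. We thus recover the first part of the message, and with it $\sigma_0$ and the groups. The orders that $\pi$ induces on the groups are within distance $sn$ of those chosen in Step 3, which gives the second part. ∎

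**Theorem 2.** *For $k_0\le k\le n$ and $1\le d\le n^2$, Construction 1 gives a code in $A_{n,k}$ that corrects $d$ errors and stores at least $\Phi(n,k,d)-O(n\log\log n)$ bits. For fixed $H$, encoding and decoding take time polynomial in $n$.*

*Proof.* It remains to count the bits. We have $fm=\lambda n-O(n/T)$, $m=\Omega(n/T)$, and $s+b\le s+k\le2s\kappa$. By Lemma 3, the first layer stores at least
$$\lambda n\log\frac n{s\kappa}-O(n\log\log n)$$
bits.

The groups cover at least $n-n/T$ cells, and $b\ge k/((k_0+2)T)$. So the second layer stores at least $n\log(k/s)-O(n\log\log n)$ bits. It also stores a nonnegative number of bits, and therefore at least $n\log\kappa-O(n\log\log n)$. Adding the two bounds proves the theorem. ∎

## V. The Upper Bound and the Capacity

We now show that no code is substantially larger than the one in Construction 1. We use the following result.

**Factorization forest theorem** (Simon [18]; see also [13]). *Let $\varphi$ be a homomorphism from the nonempty words over a finite alphabet to a finite semigroup. There is a constant $h$ such that every word is the root of an ordered tree of height at most $h$ with the following properties. The leaves are letters. Each inner node is the concatenation of its children. Each inner node has either two children, or children that all have the same idempotent image under $\varphi$.*

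Let $N(u,R)$ be the number of vectors in $[R]^{|u|+w}$ that are $1$-feasible for $u$. The next lemma is the central estimate of the paper.

**Lemma 5.** *There is a constant $c$ such that for every walk $u$ of length $L$ and every integer $R\ge1$,*
$$N(u,R)\le L^{\lambda L}\,2^{c(L+R)}.$$

*Proof.* Take a factorization tree of $u$ with respect to types. We prove the bound, with a constant $c_h$, by induction on the height $h$. This suffices because the height is bounded.

For a leaf, $N(u,R)\le R^{w+1}\le2^{(w+1)R}$. For a node with two children, $N(u_1u_2,R)\le N(u_1,R)N(u_2,R)$, so doubling the constant suffices.

Now let $u=u_1\cdots u_M$, where $M\ge3$ and all the $u_j$ have the same idempotent type and satisfy the bound with $c_h$. Put
$$L_j=|u_j|,\qquad t_j=L_1+\cdots+L_j,\qquad V_j=[t_{j-1}+1,\,t_j+w],$$
with $t_0=0$. Thus $V_j$ is the set of cells of the $j$-th factor. Call $j$ *inner* if $2\le j\le M-1$. For inner $j$, let
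$$D_j=L_{j-1}+L_j+L_{j+1}+w$$
be the number of cells of $G(u_{j-1}u_ju_{j+1})$. Sums below are over inner $j$, and $\sum D_j=O(L)$.

Fix a $1$-feasible vector $x\in[R]^{L+w}$.

*Step 1: the levels of bound ports have small total variation.* Let $B$ be the set of $r\in[w]$ for which the left port $r$ is bound in $G^\infty(u_j)$. By Lemma 2(b), $B$ does not depend on $j$. Define
$$\Delta_j=\sum_{r\in B}|x_{t_j+r}-x_{t_{j-1}+r}|.$$

Fix $r\in B$. By Lemma 2, for every inner $j$ the graph $G(u_{j-1}u_ju_{j+1})$ contains a path between the cells $t_{j-1}+r$ and $t_j+r$. Its direction can be taken to be the same for all $j$, and it has fewer than $D_j$ arcs. So the sequence $(x_{t_j+r})_j$ either falls by at most $D_j$ in each step $j$, or rises by at most $D_j$ in each step $j$. As it stays in $[R]$, its total variation is at most $R+2\sum D_j$. Hence
$$\sum\Delta_j=O(L+R).\tag{3}$$

*Step 2: the levels of a factor lie in few intervals.* Fix an inner $j$. Let $P_j$ be the set of integers within $D_j+\Delta_j$ of the level of some left port of $V_j$. We claim that
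$$x(V_j)\subseteq P_j\cup Q_j,\tag{4}$$
where $Q_j\subseteq[R]$ is a union of at most $\lambda L_j$ intervals and
$$|Q_j|\le U_j:=L_j+w(2D_j+1).$$
To prove this, identify $V_j$ with the cells $[L_j+w]$ of $G^\infty(u_j)$, and let $v\in V_j$.

Suppose first that $v$ is bound, and take a path from $v$ to a proper translate of $v$. All cells on this path are bound. Add to $G(u_j)$ a two-way *link* between $r$ and $r+L_j$ for each $r\in[w]$. Any two cells of $V_j$ that are congruent modulo $L_j$ are then connected by links.

Translate each arc of the path into $G(u_j)$, and join consecutive arcs by links. This gives a closed walk through $v$ all of whose cells are bound, so it uses only links with $r\in B$. It uses at least one link, because its arcs have nonzero total displacement. In particular, it visits some left port $r$.

Extract from this walk simple paths from $v$ to $r$ and from $r$ to $v$. Each has fewer than $D_j$ arcs and uses each link at most once. Therefore $|x_v-x_r|\le D_j+\Delta_j$, and $x_v\in P_j$.

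Suppose next that $v$ is free, with component $K$. If $K$ contains a port, then Lemma 2(a) shows that all levels on $K\cap V_j$ are within $D_j$ of the level of that port. In particular, $x_v\in P_j$ if $K$ contains a left port.

It remains to cover the free components that meet $V_j$ and contain no left port. No arc jumps over $w$ consecutive cells, so the least cell of such a component lies in $[w+1,L_j+w]$. This interval is one period. Hence there are at most $f(u_j)\le\lambda L_j$ such components.

At most $w$ of them contain a right port. For each of these, the levels on $K\cap V_j$ lie in an interval of size at most $2D_j+1$. Each of the others lies in $[w+1,L_j]$ and is strongly connected within $G(u_j)$, so its levels lie in an interval of size at most $|K|$. The union $Q_j$ of all these intervals proves (4).

*Step 3: counting.* By (3), there are $2^{O(L+R)}$ possible sequences $(\Delta_j)$. Fix one, and choose $x$ on $V_1,V_2,\ldots,V_M$ in turn. The first and last factors contribute at most $N(u_1,R)N(u_M,R)$ choices.

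When we reach an inner $j$, the levels of its left ports have been chosen, so $P_j$ is known. The set $Q_j$ is determined by the left endpoints and the lengths of its maximal intervals. With $\theta=L_j/L\le1$, the number of choices for $Q_j$ is at most
$$2^{U_j}\sum_{i\le\lambda L_j}\binom Ri\le2^{U_j}\theta^{-\lambda L_j}(1+\theta)^R\le2^{U_j}\Big(\frac L{L_j}\Big)^{\lambda L_j}\exp\Big(\frac{RL_j}L\Big).$$

Number the elements of $P_j\cup Q_j$ in increasing order. This numbering preserves order and does not increase positive differences, so it preserves $1$-feasibility. Given $Q_j$, there are thus at most $N(u_j,R_j)$ choices for $x$ on $V_j$, where
$$R_j=U_j+w(2D_j+2\Delta_j+1).$$
By (3), $\sum U_j\le\sum R_j=O(L+R)$.

Apply the induction hypothesis to every factor. For each inner $j$, the terms $(L/L_j)^{\lambda L_j}$ and $L_j^{\lambda L_j}$ multiply to $L^{\lambda L_j}$. The remaining terms multiply to $2^{O((c_h+1)(L+R))}$. This completes the induction. ∎

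**Theorem 3.** *For $k_0\le k\le n$ and $1\le d\le n^2$,*
$$\log E(n,k,d)\le\Phi(n,k,d)+O(n).$$

*Proof.* Map each codeword $\sigma$ to $y=\lceil\sigma/s\rceil$, entry by entry. By (2), two codewords with the same image are at distance at most $n(s-1)<d$. So the map is injective.

The vector $x=\lceil y/\kappa\rceil=\lceil\sigma/(s\kappa)\rceil$ is $1$-feasible for some walk of length $n-w$, since $k\le s\kappa$. Its entries lie in $[R]$, where $R=\lceil n/(s\kappa)\rceil$. As $s\kappa\le2n$, we have $R\le3n/(s\kappa)$.

There are $2^{O(n)}$ walks. Cut each into at most $2n/R$ factors of length at most $R$, and apply Lemma 5 to each factor. This bounds the number of vectors $x$ by $R^{\lambda n}2^{O(n)}$. Each $x$ arises from at most $\kappa^n$ vectors $y$. Hence
$$E(n,k,d)\le\kappa^n\Big(\frac n{s\kappa}\Big)^{\lambda n}2^{O(n)}.\qquad∎$$

Theorems 2 and 3, together with $\log n!\sim n\log n$, give the main result.

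**Corollary 1.** *For every interference constraint in the sense of Definition 1, the limit defining $C(\epsilon_1,\epsilon_2)$ exists and is given by (1), with the computable rational $\lambda$ of Theorem 1. Construction 1 achieves it.*

**Remark 1.** Suppose the interference in a window is measured by an expression built from terms $\max\{0,\sigma(i+a)-\sigma(i+b)\}$ using minima, maxima and positive linear combinations. Dropping the coefficients and replacing sums by maxima changes the expression by a bounded factor. Constant factors in $k$ change $\Phi$ by only $O(n)$. So (1) also holds, for $\epsilon_1>0$, when such an expression is required to be at most $k$.

The exponent has the same meaning for cells that store absolute levels.

**Corollary 2.** *For $1\le k\le q$, the words over $[q]$ that are $k$-feasible for some walk in $H$ have Shannon capacity*
$$\lambda\log q+(1-\lambda)\log k+O(\log\log(4q/k))$$
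*bits per cell.*

*Proof.* The upper bound follows from Lemma 5 as in Theorem 3, using $x\mapsto\lceil x/k\rceil$.

For the lower bound, form $R=\lfloor q/k\rfloor$ bands of $k$ consecutive levels. If $R$ is bounded, it suffices to use one band. Otherwise, take the walk of Theorem 1 with $T=\lceil\log R\rceil$, and let $p$ be its length. Give the classes, in their order, $\lfloor R/p\rfloor$ consecutive bands each.

Every free component chooses one band of its class, and every bound class uses its first band. Each cell then chooses any level in its band. By Lemma 1 the resulting words are $k$-feasible. Their rate is at least $\log k+(\lambda-O(1/p))\log\lfloor R/p\rfloor$. ∎

## VI. Constraints with Uncomputable Capacity

Definition 1 allows only upper bounds on differences, and only one spatial dimension. We show that the capacity cannot be computed if either restriction is removed. In this section $k=\lceil n^\epsilon\rceil$, no distance is required, and $\eta>0$ is an arbitrary fixed rational number.

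A *signed constraint* is defined as in Definition 1, except that a rule may also contain conditions $\sigma(i+a)-\sigma(i+b)>k$. The next proof simulates exact counters by inequalities. A related simulation for timed systems appears in [9].

**Theorem 4.** *Fix $0<\epsilon<1$. No algorithm distinguishes signed constraints of capacity at least $1-\eta$ from those for which $A_{n,k}$ is empty for all large $n$.*

*Proof.* It is undecidable whether a two-counter machine halts when started with zero counters [15]. We may assume that the machine decrements a counter only after testing that it is positive.

Divide the cells into frames of length $F\ge\max\{7,6/\eta\}$. Six cells in each frame have levels $\ell_j,h_j$ for $j=0,1,2$, and the others are idle. A *step* is a path of $F$ edges in $H$. Its first edge imposes conditions on one frame and the next, whose levels we mark by primes. Its other edges impose none. Every step requires $|h_0'-\ell_0'|\le k$. There are two kinds of steps.

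* A *move* $\theta\in\{\pm1\}^3$ requires $\ell_j'-\ell_j\le k$ and $h_j'-h_j>k$ when $\theta_j=1$. It requires $\ell_j-\ell_j'>k$ and $h_j-h_j'\le k$ when $\theta_j=-1$.
* A *reset* requires $\ell_i'-h_j'\le k$ for all $i,j$.

The graph $H$ follows the program of the machine. An increment of counter $j\in\{1,2\}$ consists of two moves with $\theta_j=1$ and the other entries $-1$. A decrement consists of the two opposite moves. A test is the move $(1,1,1)$, with the extra condition $\ell_j-h_0>k$ on the positive branch and $h_j-\ell_0\le k$ on the zero branch. A reset leads from the halting state to the initial state.

Let $c_j$ be the sum of the $\theta_j$ since the last reset. Between instructions, counter $j$ equals $(c_j-c_0)/4$. The conditions on resets and moves give
$$\ell_i-h_j\le(c_i-c_j+1)k.$$
So the positive branch forces $c_j>c_0$, and the zero branch forces $c_j-c_0\le2$. All tests after a reset are therefore answered correctly.

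Each move increases $h_0-\ell_0$ by at least one, so there cannot be $2k+2$ consecutive moves. Since $k=o(n)$, every long enough allowed permutation contains two resets, and hence a halting computation. If the machine does not halt, $A_{n,k}$ is thus empty for all large $n$.

Suppose the machine halts, and that one round, including the reset, takes $P$ steps. Given a base $z$, assign to frame $t\in[0,P-1]$ of a round the levels
$$\ell_j=z+c_j(t)k-(3t+j+1),\qquad h_j=z+c_j(t)k+(3t+j).$$
All conditions hold when $k\ge6P$. Use distinct bases of the form
$$z=ak+6Pa',\qquad P+1\le a\le n/k-P-1,\qquad 0\le a'<\lfloor k/(6P)\rfloor.$$
The resulting levels lie in $[n]$. They are all distinct, because a level modulo $k$ determines $a'$ and the cell within the round, and the level itself then determines $a$.

There are $(1-o(1))n/(6P)$ bases, and only $\lceil n/(FP)\rceil$ are needed. The unused levels can be assigned to the idle cells in any order. The capacity is therefore at least $1-6/F\geq 1-\eta$. ∎

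A *planar constraint* is a finite set of rules on a square window, each consisting of inequalities $\sigma(v)-\sigma(v')\le k$. A ranking of an $m\times m$ array, with $n=m^2$, satisfies it if every window in the array satisfies at least one rule. There are no states and no reversed inequalities. As for the entropy of cellular automata [10], we obtain uncomputability from a tiling problem.

**Theorem 5.** *Fix $1/2<\epsilon<1$ and $\eta<1-\epsilon$. No algorithm distinguishes planar constraints of capacity at least $1-\eta$ from those of capacity at most $\epsilon$.*

*Proof.* It is undecidable whether a finite set of Wang tiles tiles the plane [3]. Encode each tile by an $a\times a$ block of labels, with rows and columns numbered from $0$, as follows.

* Row $0$ and column $0$ are *high*.
* The remaining cells of row $1$ and column $1$ are *low*.
* The remaining cells of row $2$ spell the name of the tile in high and low labels.
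* All other cells are *idle*.

Choose $a$ large enough to name the tiles and to make the fraction of idle cells at least $1-\eta$. Every $3a\times3a$ subpattern of the encoding of a valid $4\times4$ tiling gives one rule. The rule says that no cell of the window exceeds a high cell by more than $k$, and that no low cell exceeds any cell of the window by more than $k$.

Suppose the tiles tile the plane, and label the array accordingly. Give the low cells the lowest ranks and the high cells the highest ranks, each in row-by-row order. Rank the idle cells arbitrarily in between. Two high cells, or two low cells, in one window differ by at most $3am$, which is at most $k$ for large $m$. So the capacity is at least $1-\eta$.

Suppose the tiles do not tile the plane. By compactness, they do not tile some finite square. Take an allowed ranking, and choose a satisfied pattern for each window. The *spread* of a window is its largest rank minus its smallest rank.

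Let $W,W'$ be windows that differ by a unit shift. Their overlap contains a high cell and a low cell of each pattern. So their maxima differ by at most $k$, and so do their minima. If a cell is high in one pattern and low in the other, both spreads are therefore at most $3k$.

Assume instead that both spreads exceed $3k$. Every row or column of a pattern is either entirely high or has a low label among every $a$ consecutive cells. It follows that the two patterns have the same block boundaries, and then that they agree on the overlap.

A sufficiently large square in which all spreads exceed $3k$ would thus encode a tiling of the square that cannot be tiled. So every window is within a bounded number of shifts of a window of spread at most $3k$. A shift changes the spread by at most $2k$, so all spreads are $O(k)$. In particular, adjacent cells differ by $O(k)$. There are at most $n\cdot O(k)^n$ such rankings, and the capacity is at most $\epsilon$. ∎
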